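# Error Propagation in Chains of Sample-based Optimal Transport Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sampling error is determined for the procedure that links $K+1$ densities by solving the optimal assignment problem between consecutive samples of size $N$ and composing the solutions. The setting is the quadratic cost on the flat torus of dimension $d\ge3$, with smooth positive densities whose exact transport maps have uniformly smooth compositions. For independent samples, the mean squared error has exact order $\min\{1,KN^{-2/d}\}$, whereas the one-step rate yields only the bound $K^2N^{-2/d}$. The procedure is therefore consistent precisely when $K=o(N^{2/d})$. For $K\gg N^{2/d}$ its output approaches the product coupling. At the threshold, and for uniform densities, the path of a tagged point converges to Brownian motion. If the same particles are instead carried along by a smooth flow, the threshold drops in general to $N^{1/d}$. The main tool is a Poincaré inequality for the Markov chain generated by optimal assignments.

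## 1 Introduction

Monge's problem with quadratic cost asks for the map that attains

$$\inf_{T_\sharp\rho=\rho'}\int \tfrac12|x-T(x)|^2\rho(x)\,dx. \tag{1.1}$$

When $\rho$ and $\rho'$ are known only through $N$ samples each, its most direct substitute is the optimal assignment between the two sample sets.

Kuang and Tabak [16] proposed to reach the solution of (1.1) through "local" problems. They insert intermediate distributions $\rho_0,\dots,\rho_K$, transport each to the next, compose the maps, and move the intermediate distributions toward the McCann interpolants [20] of the result. The number $K$ is increased until the local problems are easy. Their convergence analysis is carried out for distributions. It leaves open how the sampling errors of the $K$ local solutions combine, and hence how large $K$ may be for a given $N$.

The same question arises whenever couplings between snapshots of a population are glued together, as in the reconstruction of cell trajectories [24] and in spline interpolation of measures [7]. Consistency with many snapshots has been proved for entropy-regularized estimators that pool the data across times [8, 17], and the estimation of velocity fields from snapshots is studied in [22]. These estimators differ from the plain composition of optimal assignments.

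For a single assignment between smooth densities on the torus, with $d\ge3$, the mean squared error is $O(N^{-2/d})$ [19]. The triangle inequality then gives $O(K^2N^{-2/d})$ for the composition. This requires $K\ll N^{1/d}$, that is, steps longer than the distance between neighboring samples. If all the $\rho_k$ coincide, the procedure is a reversible Markov chain, and Ball's Markov type inequality [3] improves $K^2$ to $K$. We know of no such improvement for densities that move, and of no lower bound that grows with $K$.

In this article we prove, for independent samples from a regular chain of densities on the torus of dimension $d\ge3$, that

$$\text{mean squared error of the composition}\ \asymp\ \min\{1,\,KN^{-2/d}\}. \tag{1.2}$$

For a smooth curve of densities and $N^{1/d}\ll K\ll N^{2/d}$, the error of each assignment is much larger than the displacement that it estimates, and yet the composition is consistent. We also describe what happens at and beyond the threshold. Finally, we show that reusing the same particles, as in the implementation of [16], can lower the threshold to $N^{1/d}$.

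Estimate (1.2) is not a statement about independent errors. Consecutive assignments share a sample set, so the position of a point relative to its neighbors is passed from one step to the next. On an interval this memory is never lost: ranks are preserved, and the error does not grow with $K$. We show that for $d\ge3$ the memory is short, because two neighboring points can be moved around each other. This is a discrete, quantitative counterpart of the holonomy of optimal transport [1].

Section 2 formulates the algorithm and the theorems. Section 3 studies one local problem and proves the Poincaré inequality. Section 4 deduces the theorems, and Section 5 discusses their scope.

## 2 Chains of local transport problems

### 2.1 Regular chains

We work on $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge3$. For points of $\mathbb T$, $|x-y|$ is the geodesic distance. Functions on $\mathbb T$ are identified with periodic functions.

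A *potential* is a convex function $u$ on $\mathbb R^d$ such that $u-|x|^2/2$ is periodic. A plan on $\mathbb T$ is optimal if and only if it is carried by the projection of $\partial u$ for some potential $u$ [9]. If $y\in\partial u(x)$, then $y$ is a lift nearest to $x$. Matched pairs will always be lifted in this way.

Given densities $\rho_0,\dots,\rho_K$, let $T_k=\nabla u_k$ be the optimal map from $\rho_{k-1}$ to $\rho_k$, and put

$$S_k=T_k\circ\cdots\circ T_1. \tag{2.1}$$

**Definition 2.1** (Regular Chain). The chain is *$\Lambda$-regular* if $\|\log\rho_0\|_{C^2}\le\Lambda$ and each $S_k$ is a $C^3$ diffeomorphism such that the derivatives of orders one to three of $S_k$ and $S_k^{-1}$ are bounded by $\Lambda$.

In a regular chain the $\log\rho_k$ are uniformly $C^2$, the $T_k^{\pm1}$ are uniformly $C^3$, and the $DT_k$ are uniformly positive definite.

The main example is $\rho_k=\rho(k/K)$, where $\rho(t,x)$ is a smooth curve of positive densities. Let $\psi_t$ solve $\operatorname{div}(\rho\nabla\psi_t)=-\partial_t\rho$, so that $\nabla\psi_t$ is the velocity of least kinetic energy [2]. The implicit function theorem, applied to the Monge–Ampère equation, gives $T_k=\mathrm{id}+K^{-1}\nabla\psi_{(k-1)/K}+O(K^{-2})$ in $C^3$ for large $K$. The remaining values of $K$ are covered by the regularity theory in [9]. By Gronwall's inequality the chain is regular with $\Lambda$ independent of $K$, and

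$$S_K=\Phi+O(1/K), \tag{2.2}$$

where $\Phi$ is the time-one flow of $\nabla\psi_t$. For McCann interpolants, $S_K$ is exactly the optimal map from $\rho_0$ to $\rho_K$.

### 2.2 The algorithm and its error

The following procedure consists of steps 2 and 3 of Algorithm 2 in [16], applied to empirical measures.

---
**Algorithm 1** Chained Assignment Algorithm

(1) For $k=0,\dots,K$, take a sample $\mathbf X^k$ of $N$ i.i.d. points with density $\rho_k$. Set $\mathbf Z^0=\mathbf X^0$.

(2) For $k=1,\dots,K$, let $\mathbf Z^k$ be the reordering of $\mathbf X^k$ that minimizes $\sum_i|Z_i^k-Z_i^{k-1}|^2$.

(3) Return the pairs $(Z_i^0,Z_i^K)$, $i=1,\dots,N$.

---

The minimizers are almost surely unique. The $N$ paths are exchangeable, so it is enough to state errors for $i=1$.

**Theorem 2.2** (Independent Samples). *Let $d\ge3$, $N\ge2$ and $K\ge1$. Let the chain be $\Lambda$-regular and the samples $\mathbf X^0,\dots,\mathbf X^K$ independent. There are constants $c,C>0$, depending only on $d$ and $\Lambda$, for which the following hold.*

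*(I) The error satisfies*

$$c\min\{1,KN^{-2/d}\}\le \mathbb E\,|Z_1^K-S_K(Z_1^0)|^2\le C\min\{1,KN^{-2/d}\}. \tag{2.3}$$

*(II) For all measurable $\varphi,\psi:\mathbb T\to[-1,1]$,*

$$\mathbb E\Big|\frac1N\sum_{i}\varphi(Z_i^0)\psi(Z_i^K)-\int\varphi\rho_0\int\psi\rho_K\Big|^2\le C\Big(\frac{N^{1/d}}{\sqrt K}+\frac1{\sqrt N}\Big). \tag{2.4}$$

For a smooth curve of positive densities and $K,N\to\infty$, (2.2) and (2.3) show that the algorithm recovers the flow $\Phi$ in mean square if and only if $K=o(N^{2/d})$. Part (II) describes the opposite regime: when $K\gg N^{2/d}$, the output retains no macroscopic correlation between its two ends.

The next theorem identifies the transition in the homogeneous case.

**Theorem 2.3** (Brownian Limit). *Let $d\ge3$, and run Algorithm 1 indefinitely on independent uniform samples. Let $\tilde Z_k\in\mathbb R^d$ be the lift of $Z_1^k$ with shortest increments. There are numbers $s_N$, with $cN^{-1/d}\le s_N\le CN^{-1/d}$ for large $N$, such that*

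$$t\mapsto\tilde Z_{\lfloor t/s_N^2\rfloor}-\tilde Z_0$$

*converges in law to standard Brownian motion in $\mathbb R^d$ as $N\to\infty$.*

Independence between the samples cannot be dropped from Theorem 2.2.

**Theorem 2.4** (Shared Samples). *Let $d\ge3$, and let $\Psi_t$, $t\in[0,1]$, be a smooth family of diffeomorphisms of $\mathbb T$ with $\Psi_0=\mathrm{id}$. Let $\rho_0$ be smooth and positive, and take $X_i^k=\Psi_{k/K}(X_i^0)$ and $\rho_k=(\Psi_{k/K})_\sharp\rho_0$. With constants depending on $\Psi$ and $\rho_0$:*

*(I) $\mathbb E|Z_1^K-S_K(Z_1^0)|^2\le CK^2N^{-2/d}$.*

*(II) If $K\ge CN^{1/d}$, then with probability at least $1-Ce^{-cK}$ every assignment is the identity, and $Z_i^K=\Psi_1(Z_i^0)$ for all $i$.*

For example, take $\Psi_t=\mathrm{id}+tv$, where $v$ is smooth and not a gradient, $|v|<1/2$ and $\|Dv\|<1$. The map $\mathrm{id}+v$ is not optimal. Still, once $K\ge CN^{1/d}$, the pairing that it induces on the sample is with high probability a fixed point of Algorithm 2 of [16]. Part (II) thus quantifies the fact that couplings of discrete measures are piecewise optimal [6].

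### 2.3 Notation and standard estimates

We write $\delta=N^{-1/d}$. The relation $\lesssim$ hides constants that depend only on $d$, $\Lambda$ and integrability exponents. The letter $M$ denotes the Hardy–Littlewood maximal operator. We use four known facts.

**(F1)** If $\mu_N$ is the empirical measure of $N$ i.i.d. points from some $\rho_k$, then $\mathbb EW_p(\mu_N,\rho_k)^p\lesssim\delta^p$ for every $p\ge1$. For the uniform density this follows from [14, Theorem 1.1] and Jensen's inequality. The general case follows by composing with a Lipschitz map that pushes the uniform density to $\rho_k$ [23].

**(F2)** If $g\in W^{2,p}(\mathbb T)$, then for $x,y$ outside a null set [4],

$$|g(y)-g(x)-\nabla g(x)\cdot(y-x)|\lesssim|y-x|^2\big(M|D^2g|(x)+M|D^2g|(y)\big).$$

**(F3)** Let $\mathcal L=-\operatorname{div}(H\nabla\,\cdot)$ on $\mathbb T$, with $H$ symmetric, uniformly positive and $C^2$, and let $1<p<\infty$. Mean-zero solutions satisfy $\|\nabla g\|_p\lesssim\|h\|_p$ if $\mathcal Lg=\operatorname{div}h$, and $\|g\|_{W^{2,p}}\lesssim\|\psi\|_p$ if $\mathcal Lg=\psi$. If moreover $\psi$ is supported in $B(z,3R)$, then $|D^2g(y)|\lesssim R\|\psi\|_1|y-z|^{-d-1}$ outside $B(z,4R)$. These are the Calderón–Zygmund estimates and the Schauder estimates for the Green function [11].

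**(F4)** If $f$ is convex, every element of $\partial f(x)$ has norm $\lesssim s^{-d}\int_{B(x,s)}|\nabla f|$. Together with Poincaré's inequality, this gives

$$\operatorname{diam}\partial f(\bar B(x,s))\lesssim s^{1-d}\,\Delta f(B(x,2s)),$$

where $\Delta f$ is a positive measure.

## 3 The local sample-based problem

Throughout this section, $\rho$ and $\rho'$ are consecutive densities of a $\Lambda$-regular chain. Their optimal map is written $T=\nabla u_*$, and $\mathcal L$ is the operator of (F3) with $H=\rho\,(DT)^{-1}$.

Let $\mathbf X$ and $\mathbf Y$ be independent samples of size $N$ from $\rho$ and $\rho'$. For a configuration $\mathbf x$ of $N$ distinct points, let $\mathbf Y^{\mathbf x}$ be the almost surely unique reordering of $\mathbf Y$ that is optimally assigned to $\mathbf x$. By exchangeability, $\mathbf Y^{\mathbf X}$ has the law of $\mathbf Y$. The error of the local problem is

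$$e=Y_1^{\mathbf X}-T(X_1).$$

### 3.1 Moments of the error

For a potential $u$, define

$$U(z)=\sup\{|y-T(x)|-|x-z|:\ y\in\partial u(x)\}. \tag{3.1}$$

This is the least 1-Lipschitz function such that $\partial u(x)\subset\bar B(Tx,U(x))$ for all $x$.

**Lemma 3.1.** *Let $p>2$, and let $\mu,\nu$ be finitely supported probability measures with a coupling carried by $\partial u$. Then*

$$\|U\|_{L^p(\mathbb T)}+\|U\|_{L^p(\mu)}\lesssim\varepsilon:=W_p(\mu,\rho)+W_p(\nu,\rho').$$

This auxiliary estimate belongs to the large-scale regularity theory of optimal transport [12], from which we take the idea of a regularity scale. For uniform samples, moment bounds up to logarithmic factors are proved in [13] for general power costs. We give a proof because we need nonuniform densities and no logarithms.

*Proof.* Since $U$ is 1-Lipschitz, it suffices to bound the first term. The function $w=u-u_*$ is periodic and Lipschitz, with $D^2w\ge-CI$. Fix a small $\eta>0$, and put $\theta=\eta^{2/(d+2)}$ and $\gamma=\eta^{2p}$. Implicit constants will not depend on $\eta$. As $U$ is bounded, we may assume that $\varepsilon$ is small in terms of $\eta$.

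By gluing, there are random points $A,X,Y,A'$ in $\mathbb R^d$ with the following properties. Modulo $\mathbb Z^d$, their laws are $\rho,\mu,\nu,\rho$. They satisfy $Y\in\partial u(X)$. The distances $a=|X-A|$ and $b=|Y-T(A')|$ realize the two terms of $\varepsilon$.

Put $\xi=A'-A$. Add the convexity inequalities for $u$ from $A$ to $X$ and from $X$ to $A'$ to the strong convexity inequality for $u_*$ from $A'$ to $A$. This gives

$$c|\xi|^2\le w(A')-w(A)+C(a+b)\big(|\xi|+a+|\nabla w(A)|\big). \tag{3.2}$$

*Step 1: a Lipschitz bound for $a$ and $b$.* We construct a positive $\frac12$-Lipschitz periodic function $L_0$ with

$$a\le\gamma L_0(A),\qquad b\le\gamma L_0(A'),\qquad\|L_0\|_p\le C_\eta\varepsilon.$$

We argue as in [5]. Let $(x,x')$ be in the support of $(A,X)$, and let $l=|x-x'|$. Any pair $(y,y')$ of the support with $y$ within $l/10$ of the midpoint of $x$ and $x'$ satisfies $|y-y'|\ge l/10$. Otherwise exchanging $x'$ and $y'$ would lower the cost, because $0.7^p+0.6^p<1$. Hence $\bar a=\mathbb E[a\mid A=\cdot\,]$ satisfies

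$$l/\gamma-|z-x|/2\le C_\eta M\bar a(z)\quad\text{for all }z.$$

The supremum of the left side over the support provides the required bound for $a$. The same construction for $(T(A'),Y)$, with a smaller slope and composed with $T$, provides it for $b$. Let $L_0$ be the maximum of these two functions and $\varepsilon$.

*Step 2: the regularity scale.* Define

$$\ell(z)=\max\Big\{R\ge0:\int_{B(z,R)}|\nabla w|^2\ge\eta^2R^{d+2}\Big\},$$

$$L(x)=\max\Big\{L_0(x),\ \max_z\big(\ell(z)-\tfrac12|x-z|\big)\Big\}.$$

The function $L$ is $\frac12$-Lipschitz.

It is also uniformly small. By Step 1, $\sup L_0\to0$ as $\varepsilon\to0$. Taking expectations in (3.2) gives $\mathbb E|\xi|^2\lesssim\varepsilon$. Moreover $|\nabla w(A)|\lesssim|\xi|+b+|Y-\nabla u(A)|$, and the last term has mean $\lesssim\sup L_0$ by (F4). Thus $\|\nabla w\|_2\to0$, and we may assume that $L\le\eta^2$.

Apply (F4) to $w+C|\cdot-z|^2$ on the ball of radius $\theta L(z)$. It gives the first of the bounds

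$$|y-T(z)|\lesssim\theta L(z)\ \text{ for }y\in\partial u(z),\qquad|\xi|\lesssim\theta L(A). \tag{3.3}$$

The second follows from the first, because $|\xi|\lesssim b+|Y-T(X)|+a$ and $b\le\gamma(L(A)+|\xi|)$. For small $\eta$ we obtain $U\le L$, so it remains to bound $\|L\|_p$.

Let $\kappa(x)=\operatorname{diam}\partial u(\bar B(x,\gamma L(x)))$. Then

$$T(A')-T(A)=\nabla w(A)+O\big(\kappa(A)+\gamma L(A)\big). \tag{3.4}$$

Suppose that $L(z)\le R\le8L(z)$. By (3.3), $\kappa\lesssim R$ on $B(z,R)$ and $\Delta u(B(z,2R))\lesssim R^d$. Integrating (F4) gives $\int_{B(z,R)}\kappa\lesssim\gamma R^{d+1}$. Using also (3.4) and $R\ge\ell(z)$, we find

$$\int_{B(z,R)}\kappa^j\lesssim\gamma R^{d+j}\quad(j=2,p),\qquad\mathbb E\big[|\xi|^2;\,A\in B(z,R)\big]\lesssim\eta^2R^{d+2}. \tag{3.5}$$

The values of $L$ on $B(z,L(z))$ are comparable. We may therefore take $R=L(z)$ in (3.5), divide by $R^d$ and integrate in $z$. The result is

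$$\int\kappa^p\lesssim\gamma\int L^p,\qquad\mathbb E\big[|\xi|^2\omega(A)\big]\lesssim\eta^2\int L^2\omega, \tag{3.6}$$

for every weight $\omega$ whose values are comparable on each of these balls.

*Step 3: the linearized equation.* For $g\in W^{2,2}(\mathbb T)$, put $r_g=g(A')-g(A)-\nabla g(A)\cdot\xi$. Since $A$ and $A'$ have the same law, $\mathbb E[\nabla g(A)\cdot\xi]=-\mathbb E r_g$. By (3.4),

$$\int H\nabla w\cdot\nabla g=\int h\cdot\nabla g-\mathbb E r_g,\qquad|h|\lesssim\kappa+\gamma L+L^2,$$

where $h$ does not depend on $g$. Let $\mathcal Lw_1=-\operatorname{div}h$. Then (F3) and (3.6) give

$$\|\nabla w_1\|_p\lesssim\eta^2\|L\|_p,\qquad\int(w-w_1)\,\mathcal Lg=-\mathbb E r_g. \tag{3.7}$$

*Step 4: a lower bound on the oscillation of $w$.* Let $L(x)>L_0(x)$, and choose $z$ with $L(x)=\ell(z)-|x-z|/2$. Then $R:=\ell(z)$ satisfies $L(z)=R\ge L(x)$ and $|x-z|\le2R$.

Write $B=B(z,R)$. Let $\chi$ be a cutoff equal to one on $B$, supported in $2B$, with $|\nabla\chi|\lesssim1/R$. Let $\bar w$ be the mean of $w$ on $3B$. The definition of $\ell$, together with (3.4), (3.5) and $\gamma\ll\eta^2$, gives $\eta^2R^{d+2}\lesssim\mathbb E[\chi(A)|\xi|^2]$.

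Multiply (3.2) by $\chi(A)$ and take expectations. The last term contributes $O(\gamma R^{d+2})$, which can be absorbed. Since $A$ and $A'$ have the same law,

$$\eta^2R^{d+2}\lesssim\mathbb E\big[(\chi(A)-\chi(A'))(w(A')-\bar w)\big]\lesssim\eta R^{d/2}\|w-\bar w\|_{L^2(3B)}.$$

The second inequality uses (3.5) and the fact that, by (3.3), the integrand vanishes unless $A,A'\in3B$. Consequently there is a mean-zero function $\psi$, supported in $3B$, with

$$\|\psi\|_2=R^{-d/2},\qquad\int\psi w\gtrsim\eta R^2. \tag{3.8}$$

*Step 5: an upper bound.* Solve $\mathcal Lg=\psi$ and apply (3.7). Poincaré's inequality gives $\int\psi w_1\lesssim R\,(M|\nabla w_1|^2(x))^{1/2}$.

On the event $A\in8B$ we have $|\xi|\lesssim\theta R$. By (F2), (F3) and (3.5), this event contributes at most

$$C\theta R\cdot\eta R^{1+d/2}\cdot R^{-d/2}=C\theta\eta R^2$$

to $\mathbb E|r_g|$.

On its complement, $|\xi|\lesssim\theta|A-z|$. Hence (F3) gives $|r_g|\lesssim|\xi|^2\omega(A)$, with $\omega(y)=R(R+|y-z|)^{-d-1}$. This weight is admissible in (3.6), because $L(y)\le R+|y-z|/2$. The contribution is therefore $\lesssim\eta^2M(L^2)(x)$.

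Comparing with (3.8) and absorbing the term with $\theta$, we obtain at every point

$$L^2\le L_0^2+C\eta^{-2}M|\nabla w_1|^2+C\eta M(L^2).$$

The maximal theorem in $L^{p/2}$ and (3.7) yield $\|L\|_p^2\le\|L_0\|_p^2+C\eta\|L\|_p^2$. Taking $\eta$ small completes the proof. □

Lemma 3.1 and (F1) imply that

$$\mathbb E|e|^p\lesssim\delta^p\quad\text{for every }p<\infty. \tag{3.9}$$

The independence of $\mathbf X$ and $\mathbf Y$ is not needed for this bound.

### 3.2 Dependence of the assignment on the sample points

We next show that moving a source point by a small fraction of $\delta$ typically leaves the entire assignment unchanged.

Fix $\mathbf x$ and $N-1$ targets $\mathbf y'$. Let $V_i$ be the least cost of assigning to $\mathbf y'$ the points of $\mathbf x$ other than $x_i$. An additional target $y$ is then assigned to a point that minimizes

$$E_i(y)=\tfrac12|x_i-y|^2+V_i.$$

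Let $D_i\subset\mathbb R^d$ be the set of $y$ for which the minimum, taken over all points and all their lifts, is attained at $x_i$. It is a convex polytope. The next lemma is a form of the classical fact that marginal values solve the dual assignment problem [18].

**Lemma 3.2.** *In any optimal assignment defining one of the $V_j$, the partner of $x_i$ lies in $D_i$. There is a potential $u$, depending only on the sets $\mathbf x$ and $\mathbf y'$, with $D_i\subset\partial u(x_i)$ for all $i$.*

*Proof.* Let $y$ be the partner of $x_i$ in an optimal assignment that omits $x_j$, and let $l\ne i$. Superpose this assignment and an optimal one that omits $x_l$, and replace the edge $x_iy$ by $x_ly$. In the resulting bipartite multigraph, $x_i$ and $x_j$ have degree one and all other vertices have degree two. It therefore splits into an assignment that omits $x_j$ and one that omits $x_i$. Comparing costs gives

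$$V_j+V_l+\tfrac12|x_l-y|^2-\tfrac12|x_i-y|^2\ge V_j+V_i,$$

so $y\in D_i$. For the second claim, take

$$u(x)=\tfrac12|x|^2-\min_y\Big(\tfrac12|x-y|^2-\min_lE_l(y)\Big).\qquad\square$$

Let $U$ be the function (3.1) associated with this potential, and let $r_i=\min\{1,\min_{l\ne i}|x_l-x_i|\}$. With the expectation taken over $N-1$ independent targets of density $\rho'$, define

$$\alpha_i(\mathbf x)=\mathbb E\,(1+U(x_i)/\delta)^d,\qquad\beta_i(\mathbf x)=1+\delta/r_i,\qquad\Theta=(\alpha_1+\alpha_2)(\beta_1+\beta_2).$$

By Lemma 3.2, $\partial u$ carries the optimal assignment whatever the additional target may be. Lemma 3.1 and (F1) thus apply to $U$. Also, $\mathbb P(r_i\le t\delta)\lesssim t^d$. Since $d\ge3$,

$$\|\alpha_i(\mathbf X)\|_p\lesssim1\quad(p<\infty),\qquad\|\beta_i(\mathbf X)\|_r\lesssim1\quad(r<3). \tag{3.10}$$

**Lemma 3.3.** *Let $\mathbf x(t)$ be a smooth path of configurations of distinct points. Suppose that only $x_1$ and $x_2$ move, with speed at most $R\delta$. Then*

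$$\mathbb P\big(\mathbf Y^{\mathbf x(t_0)}\ne\mathbf Y^{\mathbf x(t_1)}\big)\lesssim R\int_{t_0}^{t_1}\Theta(\mathbf x(t))\,dt.$$

*Proof.* Let $\mathbf x'$ be obtained from $\mathbf x$ by displacements $h_1,h_2$ of its first two points, each of length at most $\epsilon$. If $x_1$ and $x_2$ keep their partners, so do all other points, by uniqueness. Since the targets are exchangeable,

$$\mathbb P(\mathbf Y^{\mathbf x}\ne\mathbf Y^{\mathbf x'})\lesssim N\sum_{i=1,2}\mathbb E\,\big|D_i(\mathbf x)\setminus D_i(\mathbf x')\big|.$$

Fix $\mathbf y'$, $i\in\{1,2\}$ and $y\in D_i(\mathbf x)$, and write $U_*=U(x_1)+U(x_2)$. Each $V_l$ is a minimum of finitely many quadratic functions of $\mathbf x$. Its first-order change is therefore $\sum_{m\in\{1,2\}\setminus\{l\}}h_m\cdot(x_m-z_m)$, where $z_m$ is the partner of $x_m$ in one of the optimal assignments defining $V_l(\mathbf x)$. Lemma 3.2 gives $|z_m-Tx_m|\le U_*$. For any lift of $x_l$ we also have $|y-Tx_l|\lesssim U_*+|x_l-x_i|$. Hence $E_l(y)$ changes by

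$$\sum_{m=1,2}h_m\cdot(x_m-Tx_m)+O\big(\epsilon(U_*+|x_l-x_i|)\big)+o(\epsilon).$$

The first sum cancels in $E_l-E_i$. On the other hand, $E_l-E_i$ is affine with slope $|x_l-x_i|$, so

$$E_l(y)-E_i(y)\ge|x_l-x_i|\operatorname{dist}(y,\partial D_i).$$

Thus $y$ can leave the cell only if it lies within $C\epsilon(U_*/r_i+1)+o(\epsilon)$ of $\partial D_i$. The convex set $D_i$ lies in a ball of radius $U_*$, so its perimeter is $\lesssim U_*^{d-1}$. It follows that

$$\limsup_{\epsilon\to0}\ \frac N\epsilon\,\big|D_i(\mathbf x)\setminus D_i(\mathbf x')\big|\lesssim\frac1\delta\,(1+U_*/\delta)^d\,\beta_i.$$

The $V_l$ are uniformly Lipschitz, so the same argument gives the crude bound $|D_i(\mathbf x)\setminus D_i(\mathbf x')|\lesssim\epsilon/r_i$, uniformly in $\mathbf y'$. This has two consequences. First, $t\mapsto\mathbf Y^{\mathbf x(t)}$ is Lipschitz for the metric $\mathbb P(\cdot\ne\cdot)$. Second, Fatou's lemma applies and bounds its metric derivative by $CR\,\Theta(\mathbf x(t))$. Integration in $t$ finishes the proof. □

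### 3.3 A Poincaré inequality for optimal assignments

**Definition 3.4** (Information Loss). For a square-integrable function $F$ of $\mathbf X$, let $G(\mathbf Y^{\mathbf X})=\mathbb E[F(\mathbf X)\mid\mathbf Y^{\mathbf X}]$ and

$$\mathcal E(F)=\mathbb E\,|F(\mathbf X)-G(\mathbf Y^{\mathbf X})|^2=\|F\|_2^2-\|G\|_2^2.$$

We call $F$ *tagged* if it is symmetric in $x_2,\dots,x_N$. For such an $F$, we write $F(\mathbf x,l)$ for its value after the labels $1$ and $l$ are exchanged.

From now on $q=9/8$ and $s=8/7$.

**Theorem 3.5** (Poincaré Inequality). *Let $F$ be square integrable.*

*(I) If $\tau$ exchanges two labels, then $\mathbb E|F(\mathbf X)-F(\tau\mathbf X)|\lesssim\delta^{-1}\mathcal E(F)^{1/2}$.*

*(II) Suppose that $F$ is tagged. Let $f$ be the mollification of $x\mapsto\mathbb E[F(\mathbf X)\mid X_1=x]$ at scale $\delta$, by a fixed smooth probability kernel supported in $B(0,1/2)$. Then*

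$$\|F(\mathbf X)-f(X_1)\|_q+\delta\|\nabla f\|_q\lesssim\mathcal E(F)^{1/2}.$$

Part (II) says that a quantity which survives one assignment must be close to a slowly varying function of the tagged point alone. In particular, it cannot encode the position of that point among its neighbors.

*Proof of (I).* We may assume that $\tau$ exchanges the labels 1 and 2. Fix Borel versions of $F$ and $G$, and put

$$v(\mathbf x)^2=\mathbb E|F(\mathbf x)-G(\mathbf Y^{\mathbf x})|^2,$$

so that $\|v\|_2^2=\mathcal E(F)$. If $\mathbb P(\mathbf Y^{\mathbf x}\ne\mathbf Y^{\mathbf x'})\le\frac12$, then the triangle inequality on the event where the two reorderings agree gives

$$|F(\mathbf x)-F(\mathbf x')|\le\sqrt2\,\big(v(\mathbf x)+v(\mathbf x')\big). \tag{3.11}$$

Let $R\ge1$, and suppose that the shortest lift $z$ of $x_2-x_1$ has $|z|\le R\delta$. Choose $z^\perp$ uniformly among the vectors orthogonal to $z$ and of the same length. Rotate $x_1$ and $x_2$ about their midpoint, so that their difference at time $t\in[0,\pi]$ is $z\cos t+z^\perp\sin t$. This defines a path $\mathbf x(t)$ from $\mathbf x$ to $\tau\mathbf x$. For almost every $\mathbf x$ and $z^\perp$, its points remain distinct.

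Reparametrize the path by $\lambda(t)=CR\int_0^t\Theta$, with the constant of Lemma 3.3. Cut it where $\lambda\in\vartheta+\frac12\mathbb Z$, and apply (3.11) to each piece. Averaging over $\vartheta\in[0,\frac12)$ gives

$$|F(\mathbf x)-F(\tau\mathbf x)|\lesssim v(\mathbf x)+v(\tau\mathbf x)+R\int_0^\pi(\Theta v)(\mathbf x(t))\,dt.$$

Introduce the measure

$$m_R(d\mathbf x)=N\,\mathbf 1_{\{|x_1-x_2|\le R\delta\}}\,\rho^{\otimes N}(d\mathbf x).$$

The random rotation preserves Lebesgue measure on every ball of vectors $z$ centered at the origin. Since $\rho$ is bounded above and below, the image of $m_R$ at any time $t$ is at most $Cm_R$. Therefore, for $j\in\{1,s\}$,

$$\|F-F\circ\tau\|_{L^j(m_R)}\lesssim R\,\|\Theta v\|_{L^j(m_R)}. \tag{3.12}$$

Take $j=1$ and $R=\sqrt d/\delta$, so that $m_R=N\rho^{\otimes N}$. The Cauchy–Schwarz inequality and (3.10) prove (I). □

*Proof of (II).* The functions $G$ and $v$ can now be taken tagged. Let $n_R$ count the sample points within $R\delta$ of $X_1$. It satisfies $\|n_R\|_p\lesssim R^d$ for every $p<\infty$. For any tagged function $g$ and $1\le r<r'$,

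$$\int|g|^r\,dm_R\le2\,\mathbb E\big[|g|^rn_R\big]\lesssim R^d\|g\|_{r'}^r.$$

This applies to $v$, $\alpha_1$ and $\beta_1$. After exchanging the labels 1 and 2, it applies to $\alpha_2$ and $\beta_2$. Because $1/s>1/2+1/3$, Hölder's inequality in (3.12) and (3.10) yield

$$\mathbb E\sum_{l:\,|X_l-X_1|\le R\delta}|F(\mathbf X,1)-F(\mathbf X,l)|^s\lesssim R^{s+d}\,\mathcal E(F)^{s/2}. \tag{3.13}$$

We now compare two independent source samples through a common target sample. Let $\mathbf X'$ be a copy of $\mathbf X$, independent of $(\mathbf X,\mathbf Y)$. Let $X'_I$ be the point of $\mathbf X'$ that is assigned to the same point of $\mathbf Y$ as $X_1$.

Given $(\mathbf X',\mathbf Y)$, the index $I$ is uniform. Hence $(\mathbf X',I,\mathbf Y)$ and $(\mathbf X,1,\mathbf Y)$ have the same law as marked sets, and they determine the same value of $G$. It follows that

$$\|F(\mathbf X,1)-F(\mathbf X',I)\|_2\le2\,\mathcal E(F)^{1/2}. \tag{3.14}$$

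By (3.9), all moments of $R_0=1+|X_I'-X_1|/\delta$ are bounded.

Consider

$$J=\mathbb E\sum_{l:\,|X_l'-X_1|\le\delta}|F(\mathbf X,1)-F(\mathbf X',l)|^q,$$

and insert $F(\mathbf X',I)$ in each difference. The number of terms has bounded moments and $q<2$, so by (3.14) the first of the two resulting sums is $\lesssim\mathcal E(F)^{q/2}$. The second is at most a constant times

$$\mathbb E\sum_{l:\,|X_l'-X_I'|\le R_0\delta}|F(\mathbf X',I)-F(\mathbf X',l)|^q.$$

Split this expectation according to the events $R/2<R_0\le R$, for $R=1,2,4,\dots$. By Hölder's inequality and (3.13), each part is at most

$$\big(CR^{s+d}\mathcal E(F)^{s/2}\big)^{q/s}\ \mathbb E\big[n_R';\,R_0>R/2\big]^{1-q/s},$$

where $n_R'$ counts the points of $\mathbf X'$ within $R\delta$ of $X_I'$. The last factor decays faster than any power of $R$. Thus

$$J=N\,\mathbb E\big[|F(\mathbf X)-F(\mathbf X')|^q;\ |X_1-X_1'|\le\delta\big]\lesssim\mathcal E(F)^{q/2}.$$

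Finally, let $k_\delta$ be the mollifier. Then

$$f(X_1)-F(\mathbf X)=\mathbb E\Big[\frac{k_\delta(X_1-X_1')}{\rho(X_1')}\big(F(\mathbf X')-F(\mathbf X)\big)\,\Big|\,\mathbf X\Big].$$

The same formula with $\delta\nabla k_\delta$ in place of $k_\delta$ gives $\delta\nabla f(X_1)$, because $\nabla k_\delta$ has integral zero. Both kernels are bounded by $CN\mathbf 1_{\{|X_1-X_1'|\le\delta\}}$. By Jensen's inequality, the $q$-th moments of both quantities are $\lesssim J$. □

### 3.4 The mean of the error

Although $e$ has size $\delta$, its mean against smooth vector fields has size at most $\delta^2$.

**Lemma 3.6.** *For every $C^1$ vector field $\zeta$ on $\mathbb T$,*

$$|\mathbb E[\zeta(X_1)\cdot e]|\lesssim\delta^2\|\zeta\|_{W^{1,q}}.$$

*Proof.* The total cost of the optimal assignment is a periodic Lipschitz function of $x_1$. Its gradient is almost everywhere $x_1$ minus the partner of $x_1$. The field $x-T(x)$ is also a periodic gradient. Averaging over the other points, we obtain

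$$\mathbb E[e\mid X_1=x]=\nabla\phi(x)$$

for some periodic Lipschitz function $\phi$.

Solve $\mathcal L\tilde g=-\operatorname{div}(\rho\zeta)$ and put $g=\tilde g\circ T^{-1}$. By (F3), $\|g\|_{W^{2,q}}\lesssim\|\zeta\|_{W^{1,q}}$. Since $\rho\,(\nabla g)\circ T=H\nabla\tilde g$,

$$\mathbb E[\zeta(X_1)\cdot e]=\int\rho\zeta\cdot\nabla\phi=\int H\nabla\tilde g\cdot\nabla\phi=\mathbb E[\nabla g(TX_1)\cdot e].$$

Both $TX_1$ and $TX_1+e$ have density $\rho'$. The last expression therefore equals

$$-\mathbb E\big[g(TX_1+e)-g(TX_1)-\nabla g(TX_1)\cdot e\big].$$

By (F2), Hölder's inequality and the maximal theorem, it is $\lesssim\|D^2g\|_q\|e\|_{18}^2$. Now use (3.9). □

### 3.5 Conclusions of section 3

Theorem 3.5 and Lemma 3.6 together control the correlation between the error $e$ and any bounded tagged function $F$. The part of $F$ that depends on the neighbors of $X_1$ is small when $\mathcal E(F)$ is small. The remaining part is a smooth function of $X_1$, and it correlates with $e$ only at second order. Neither statement requires reversibility.

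## 4 The global problem

### 4.1 Accumulation of the errors

With independent samples, $(\mathbf Z^k)$ is a Markov chain and $\mathbf Z^k$ has law $\rho_k^{\otimes N}$. For a bounded function $F_0$ of $\mathbf Z^0$, set

$$F_k=\mathbb E[F_0\mid\mathbf Z^k].$$

The Markov property gives $F_k=\mathbb E[F_{k-1}\mid\mathbf Z^k]$. The information lost at step $k$ is therefore $\mathcal E_k=\mathcal E(F_{k-1})=\|F_{k-1}\|_2^2-\|F_k\|_2^2$, and

$$\sum_{j\le k}\mathcal E_j=\mathbb E|F_0-F_k|^2. \tag{4.1}$$

*Proof of Theorem 2.2 (I).* Write $Z_k=Z_1^k$. Let $\varphi$ be one of the $2d$ functions $\cos2\pi x^{(j)}$, $\sin2\pi x^{(j)}$, and put

$$\varphi_k=\varphi\circ S_k^{-1},\qquad F_0=\varphi(Z_0),\qquad m^2=\mathbb E|\varphi(Z_0)-\varphi_K(Z_K)|^2.$$

The sum of $m^2$ over the $2d$ choices of $\varphi$ is comparable to the error in (2.3). The $F_k$ are tagged and bounded by one. Since $\varphi_K(Z_K)$ is a function of $\mathbf Z^K$, (4.1) implies

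$$\sum_{k=1}^K\mathcal E_k\le m^2. \tag{4.2}$$

We prove the upper bound first. The variables $\varphi_K(Z_K)$ and $\varphi(Z_0)$ have the same law, and $\varphi_{k-1}=\varphi_k\circ T_k$. Telescoping and the Markov property give

$$m^2=-2\sum_{k=1}^K\mathbb E\Big[F_{k-1}\big(\varphi_k(Z_k)-\varphi_k(T_kZ_{k-1})\big)\Big].$$

Let $e_k$ be the error of step $k$. By Taylor's formula and (3.9), the $k$-th term equals

$$\mathbb E\big[F_{k-1}\,\nabla\varphi_k(T_kZ_{k-1})\cdot e_k\big]+O(\delta^2).$$

Let $f$ be the function that Theorem 3.5 (II) associates with $F_{k-1}$. Replacing $F_{k-1}$ by $f(Z_{k-1})$ changes this expectation by at most $C\mathcal E_k^{1/2}\|e_k\|_9\lesssim\delta\mathcal E_k^{1/2}$. We have $|f|\le1$, so Lemma 3.6 with $\zeta=f\,(\nabla\varphi_k)\circ T_k$ bounds what remains by

$$C\delta^2(1+\|\nabla f\|_q)\lesssim\delta^2+\delta\mathcal E_k^{1/2}.$$

Summing over $k$ and using (4.2), we obtain

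$$m^2\lesssim K\delta^2+\delta\sqrt K\,m.$$

Hence $m^2\lesssim K\delta^2$. The bound by a constant is trivial.

For the lower bound, use (4.2) to choose $k$ with $\mathcal E_k\le m^2/K$. Let $\tau$ exchange the labels 1 and 2. By exchangeability, $F_{k-1}\circ\tau=\mathbb E[\varphi(Z_2^0)\mid\mathbf Z^{k-1}]$. By (4.1) and (4.2),

$$\|\varphi(Z_1^0)-F_{k-1}\|_2=\|\varphi(Z_2^0)-F_{k-1}\circ\tau\|_2\le m.$$

Theorem 3.5 (I) then gives

$$c\le\mathbb E|\varphi(Z_1^0)-\varphi(Z_2^0)|\le2m+\frac{Cm}{\delta\sqrt K}.$$

Thus $m\gtrsim\min\{1,\delta\sqrt K\}$. □

*Proof of Theorem 2.2 (II).* Subtracting from $\varphi$ its mean changes the quantity inside the square by $O(N^{-1/2})$ in $L^2$. We may therefore assume that $\int\varphi\rho_0=0$ and $|\varphi|\le2$.

Take $F_0=\varphi(Z_1^0)\varphi(Z_2^0)$. Expanding the square shows that the left side of (2.4) is at most $C/N+\mathbb E|F_K|$. By (4.1), some $k$ has $\mathcal E_k\lesssim1/K$.

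Apply Theorem 3.5 (I) to $F_{k-1}$ and to the exchange of the labels $2$ and $l$, and average over $l=2,\dots,N$. We find that $F_{k-1}$ is within $C/(\delta\sqrt K)$, in $L^1$, of

$$\mathbb E\Big[\varphi(Z_1^0)\,\frac1{N-1}\sum_{l\ge2}\varphi(Z_l^0)\,\Big|\,\mathbf Z^{k-1}\Big].$$

This function has $L^1$ norm $O(N^{-1/2})$. Since $\mathbb E|F_K|\le\mathbb E|F_{k-1}|$, (2.4) follows. □

### 4.2 The Brownian limit

We use the corrector method of Kipnis and Varadhan [15]. Its input is a spectral gap that is uniform in $N$. We obtain the gap from Theorem 3.5 and a hyperboundedness estimate, in the spirit of [21].

*Proof of Theorem 2.3.* Let $\mathcal H$ be the space of square-integrable tagged functions that are invariant under simultaneous translations of all points. The operator $PF(\mathbf x)=\mathbb EF(\mathbf Y^{\mathbf x})$ preserves $\mathcal H$. The pair $(\mathbf X,\mathbf Y^{\mathbf X})$ is exchangeable, so $\mathcal E(F)=\|F\|_2^2-\|PF\|_2^2$.

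For $F\in\mathcal H$ and fixed $\mathbf x$, translation invariance gives

$$\mathbb E\sum_{j:\,|Y_j-x_1|\le R\delta}|F(\mathbf Y,j)|^q\lesssim R^d\|F\|_q^q.$$

Split $PF(\mathbf x)$ according to the dyadic size of $1+|Y_1^{\mathbf x}-x_1|/\delta$, and apply Hölder's inequality:

$$|PF(\mathbf x)|\lesssim\|F\|_q\sum_{R=1,2,4,\dots}R^{d/q}\ \mathbb P\big(1+|Y_1^{\mathbf x}-x_1|/\delta>R/2\big)^{1/9}.$$

Together with (3.9), this yields

$$\|PF\|_9\lesssim\|F\|_q. \tag{4.3}$$

If $F\in\mathcal H$ has mean zero, then $f=0$ in Theorem 3.5 (II). Hence

$$\|F\|_2^2=\mathcal E(F)+\|PF\|_2^2\le\mathcal E(F)+C\|F\|_q^2\lesssim\mathcal E(F).$$

Thus $\|PF\|_2\le(1-c)\|F\|_2$, with $c>0$ independent of $N$.

The components of the drift $b(\mathbf x)=\mathbb E[Y_1^{\mathbf x}-x_1]$ belong to $\mathcal H$. They have mean zero by reflection symmetry. By the gap, (4.3) and (3.9), the corrector $\chi=\sum_{j\ge0}P^jb$ satisfies $\|\chi\|_9\lesssim\delta$. The process

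$$M_k=\tilde Z_k+\chi(\mathbf Z^k)$$

is a martingale, with stationary increments of $L^4$ norm $\lesssim\delta$. By the symmetries of the cube, their covariance matrix is $s_N^2$ times the identity for some $s_N\lesssim\delta$.

Theorem 2.2 (I) gives, for $K\le\delta^{-2}$,

$$cK\delta^2\le\mathbb E|\tilde Z_K-\tilde Z_0|^2\le2dKs_N^2+C\delta^2.$$

Taking for $K$ a large constant shows that $s_N\gtrsim\delta$ for large $N$.

The conditional covariance of $M_{k+1}-M_k$ is $Q(\mathbf Z^k)$, where the entries of $Q$ lie in $\mathcal H$ and have norm $\lesssim\delta^2$. Over $n\lesssim\delta^{-2}$ steps, the gap bounds the variance of $\sum_kQ(\mathbf Z^k)$ by $Cn\delta^4\to0$. The sum of the fourth moments of the increments obeys the same bound, and so does $\mathbb E\max_{k\le n}|\chi(\mathbf Z^k)|^4$. The martingale invariance principle [10, Theorem 7.1.4] completes the proof. □

### 4.3 Shared samples

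*Proof of Theorem 2.4.* The chain comes from a smooth curve of positive densities, so it is regular. Estimate (3.9) does not use independence, so each increment of $S_k^{-1}(Z_1^k)$ has $L^2$ norm $\lesssim\delta$. The triangle inequality proves (I).

For (II), put $h=1/K$. At a given step, the targets are $x_i+hv(x_i)$, where $v$ is bounded in $C^1$ and the $x_i$ are i.i.d. with bounded density.

Suppose that the identity is not the unique optimal assignment. Then there is a cycle $x_1,\dots,x_n$ of distinct sample points along which reassignment does not increase the cost. This means that suitable lifts $z_j$ of $x_{j+1}-x_j$ satisfy

$$\sum_j|z_j|^2\le2h\sum_jz_j\cdot v(x_j).$$

Let $l=\sum_j|z_j|$. The left side is at least $l^2/n$, so $l\le Chn$.

We claim that $n\ge cK$. If $l\ge1$, this follows from $l\le Chn$. If $l<1$, the integer vector $\sum_jz_j$ vanishes. We may then replace $v(x_j)$ by $v(x_j)-v(x_1)$, which gives $l^2/n\le Chl^2$ and proves the claim.

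By the exponential Markov inequality, a given sequence of $n$ distinct indices forms a path of length at most $Chn$ with probability at most $e^n(C'h^d)^{n-1}$. There are at most $N^n$ such sequences. If $K$ exceeds a large multiple of $N^{1/d}$, then $eC'Nh^d\le\frac12$. Summing over $n\ge cK$ and over the $K$ steps bounds the probability of a nontrivial assignment by $CKN2^{-cK}$. Since $N\le K^d$, (II) follows after decreasing $c$. □

## 5 Conclusions and future work

For regular chains on the torus of dimension $d\ge3$, we have determined how many sample-based local problems can be composed. With independent samples the errors add in quadrature, and the limit is $K\asymp N^{2/d}$. With particles shared along a smooth flow, the assignments freeze at $K\asymp N^{1/d}$. Drawing the intermediate samples afresh therefore squares the number of steps that can safely be taken.

The results concern exact assignments between samples of equal size, and a single pass through the chain. They do not cover the feature-based solver of [16], the convergence of its outer iteration, or domains with boundary. Dimension two is also excluded: there (F1) acquires a logarithm, and the function $\beta_i$ just fails to be square integrable.

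The main open question is the limit at $K\asymp N^{2/d}$ for nonuniform densities. Scaling suggests a diffusion around the flow $\Phi$, with diffusivity proportional to $\rho^{-2/d}$. Theorem 2.2 shows that this is the correct range of $K$, and Theorem 2.3 gives the limit in the uniform case, but we have not identified it in general.
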